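# An elementary proof of consistent selection via multiple testing, under a signal strength condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bunea, Wegkamp and Auguste (2006) state that the Bonferroni and false discovery rate (FDR) rules, applied to least squares $t$-statistics, recover the set of non-zero coefficients in a linear model of growing dimension. We show by example that their statement needs a further hypothesis on the size of these coefficients, and we give a short proof of the corrected theorem. We assume independent, identically distributed errors with four moments, their condition on the leverages, and their upper bounds on the control level. These assumptions exclude false selections with probability tending to one. Together with an explicit signal strength condition they give consistency, and that condition is also necessary for orthogonal block designs with Gaussian errors. The proof treats both rules at once and rests on Taylor's formula, Markov's inequality and the union bound. It uses neither the Berry–Esseen theorem nor control of the FDR.

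*Keywords:* Bonferroni correction; False discovery rate; Lindeberg's method; Variable selection

## 1. Introduction

The step-up rule of Benjamini and Hochberg (1995), in the version for dependent tests due to Benjamini and Yekutieli (2001), turns a single least squares fit into a choice of predictors. So does the Bonferroni rule. We ask when this choice is asymptotically correct in the model

$$
Y=X\beta+\varepsilon,\qquad I_0=\{j:\beta_j\neq0\},\qquad p_0=|I_0|. \tag{1.1}
$$

Here $X$ is a non-random $n\times p$ matrix of rank $p<n$, and $X$, $p$ and $\beta$ may change with $n$. The errors are independent copies of one random variable, with

$$
\mathbb E\varepsilon_1=0,\qquad \mathbb E\varepsilon_1^2=\sigma^2>0,\qquad \kappa=\mathbb E(\varepsilon_1/\sigma)^4<\infty. \tag{1.2}
$$

A selected set $\widehat I$ is *consistent* if $\mathbb P(\widehat I=I_0)\to1$.

For fixed $p$, consistent selection by individual tests was studied by Bauer et al. (1988). Theorem 2.5 of Bunea et al. (2006) asserts that both rules are consistent when $p$ grows. Their argument combines the Benjamini–Yekutieli bound on the FDR, a lemma on the ordering of the $p$-values, a moment inequality for quadratic forms and the Berry–Esseen theorem. The first two steps reappear in the recent work of Zambom and Saunders (2026) on volatility models. Other selectors based on thresholding least squares estimates are analysed, under their own assumptions, by Wasserman and Roeder (2009) and Giurcanu (2016). For sequence models, Butucea et al. (2018) and Gao and Stoev (2020) determine how strong a signal must be for exact recovery.

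Theorem 2.5 of Bunea et al. (2006) is false as printed, so no proof of it can avoid an extra hypothesis. It fails even for Gaussian errors, a single fixed non-zero coefficient and the recommended control level $q=1/p$. We prove the half that excludes false selections with no extra hypothesis. We then prove the full conclusion after adding a condition (B) on the signal, with no further restriction on the dimension, the leverages or the error law. Among additional conditions that involve only $n$, $p$, $q$, $\beta$, $\sigma$ and the variances of the estimated coefficients, (B) is the weakest that makes the theorem true.

Two observations shorten the argument. First, it is enough to compare each $p$-value with one non-random threshold. This removes both the FDR bound and the ordering lemma. Second, Gaussian tail probabilities are needed only up to a constant factor. At that accuracy the replacement method of Lindeberg (1922) does the work of the Berry–Esseen theorem in a few lines. From Bunea et al. (2006) we keep the restriction to an event on which $\sigma$ is well estimated, and the device of bounding the FDR thresholds by the largest one. Separate union bounds for false inclusions and omissions are standard in the literature above.

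Section 2 states and proves the theorem, using two lemmas that are proved from first principles in the Appendix. Section 3 gives the counterexamples and shows that (B) cannot be weakened. It is not needed for the proof of the theorem.

## 2. Consistency of the thresholding rules

Write $M=(X^{\mathrm T}X)^{-1}=(m_{ij})$ and $H=XMX^{\mathrm T}=(h_{ij})$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The least squares fit gives

$$
\widehat\beta=MX^{\mathrm T}Y,\qquad S^2=\frac{\|Y-HY\|^2}{n-p},\qquad T_j=\frac{\widehat\beta_j}{S\sqrt{m_{jj}}},\qquad \pi_j=2\Phi(-|T_j|),
$$

where we put $T_j=0$ if $S=0$. For a control level $0<q<1$, define thresholds $\alpha_1\le\dots\le\alpha_p$ by

$$
\alpha_k=\frac qp\quad\text{(Bonferroni)},\qquad\qquad \alpha_k=\frac{kq}{p\sum_{l=1}^p l^{-1}}\quad\text{(FDR)}.
$$

Both rules order the $p$-values as $\pi_{(1)}\le\dots\le\pi_{(p)}$ and compute $R=\max\{k:\pi_{(k)}\le\alpha_k\}$, with $\max\emptyset=0$. The selected set $\widehat I$ consists of the indices of the $R$ smallest $p$-values.

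Consider the events

$$
\mathcal N=\{\pi_j>\alpha_p\text{ for all }j\notin I_0\},\qquad \mathcal D=\{\pi_j\le\alpha_{p_0}\text{ for all }j\in I_0\}.
$$

A requirement over an empty index set always holds, and an empty sum is zero. The next lemma is all that we need to know about the two rules.

**Lemma 2.1.** *On $\mathcal N$ we have $\widehat I\subseteq I_0$. Moreover,*

$$
\mathcal N\cap\mathcal D\subseteq\{\widehat I=I_0\}\subseteq\mathcal D.
$$

**Proof.** Every selected index has $\pi_j\le\alpha_R\le\alpha_p$. This gives the first claim and the right-hand inclusion. On $\mathcal D$, either $p_0=0$ or $\pi_{(p_0)}\le\alpha_{p_0}$, so $R\ge p_0$. On $\mathcal N\cap\mathcal D$, therefore, $\widehat I$ is a subset of $I_0$ with at least $p_0$ elements. □

Put $m=\max_j m_{jj}$ and $r=\max_k h_{kk}$. Besides a finite error moment of some order above four, the hypotheses of Bunea et al. (2006) are:

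- (A1) $p\le\sqrt n/\log n$.
- (A2) $m\le1/\log n$.
- (A3) $p^2r\to0$.
- $(C_q)$ $q\to0$, $q\ge e^{-n}$ and $pq/\log p\to0$.

Of these we use only (A3) and the following consequence of $(C_q)$.

- $(C_q')$ $p\alpha_p\to0$.

Indeed, $p\alpha_p$ equals $q$ for the Bonferroni rule and is at most $pq/\log p$ for the FDR rule.

The missing hypothesis compares the standardized coefficients with the critical value that they have to exceed. Define $\mu_j$ and $z_k>0$ by

$$
\mu_j=\frac{|\beta_j|}{\sigma\sqrt{m_{jj}}},\qquad 2\Phi(-z_k)=\alpha_k,
$$

so that $\pi_j\le\alpha_k$ if and only if $|T_j|\ge z_k$.

- (B) For every fixed $K>0$,
$$
B_n(K)=\sum_{j\in I_0}\Phi\Big(\big(1+K/\sqrt n\big)z_{p_0}-\mu_j\Big)\to0.
$$

**Remark 2.2.** The factor $1+K/\sqrt n$ allows for the estimation of $\sigma$. We state (B) in this form because it is then sharp (Proposition 3.3). Corollary 2.4 gives a sufficient condition that is easier to check.

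**Theorem 2.3.** *Consider either rule in the model* (1.1)–(1.2), *and assume* (A3) *and* $(C_q')$.

(i) *We have $\mathbb P(\widehat I\subseteq I_0)\to1$, and both $\mathbb P(R=p_0)$ and $\mathbb P(\widehat I=I_0)$ equal $\mathbb P(\mathcal D)+o(1)$.*

(ii) *If* (B) *holds as well, then $\mathbb P(R\ne p_0)\to0$ and $\mathbb P(\widehat I=I_0)\to1$.*

**Proof.** When $\widehat I\subseteq I_0$, the equalities $R=p_0$ and $\widehat I=I_0$ are equivalent. By Lemma 2.1 it therefore suffices to show that $\mathbb P(\mathcal N)\to1$ and, under (B), that $\mathbb P(\mathcal D)\to1$. After dividing $Y$ by $\sigma$ we may take $\sigma=1$.

With $e_j$ denoting a coordinate vector, write

$$
Z_j=\frac{\widehat\beta_j-\beta_j}{\sqrt{m_{jj}}}=a_j^{\mathrm T}\varepsilon,\qquad a_j=\frac{XMe_j}{\sqrt{m_{jj}}}.
$$

Since $\|a_j\|=1$ and $Ha_j=a_j$, the $k$th coordinate of $a_j$ has absolute value $|a_j^{\mathrm T}He_k|\le\|He_k\|=\sqrt{h_{kk}}$. Lemma A.2 then gives, with $C$ depending only on $\kappa$,

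$$
\mathbb P(|Z_j|\ge t)\le C\{\Phi(-t)+\sqrt r\}\qquad\text{for all } j \text{ and all real }t. \tag{2.1}
$$

Fix $K>0$, put $\delta=K/\sqrt n$ and $A=\{|S-1|\le\delta\}$, and let $n$ be so large that $\delta\le1/2$. Because $nr\ge\operatorname{trace}H\ge1$, (A3) gives $p/\sqrt n\le p\sqrt r\to0$. Hence, by Lemma A.1 and Markov's inequality,

$$
\limsup_{n\to\infty}\mathbb P(A^c)\le\sqrt\kappa/K. \tag{2.2}
$$

On $A$, an index $j\notin I_0$ with $\pi_j\le\alpha_p$ has $|Z_j|=S|T_j|\ge(1-\delta)z_p$. Since $x\varphi(x/2)\le1$ for $x\ge0$,

$$
\Phi(-(1-\delta)z_p)\le\Phi(-z_p)+\delta z_p\varphi(z_p/2)\le\alpha_p+\delta.
$$

So (2.1) and the union bound yield

$$
\mathbb P(\mathcal N^c\cap A)\le C(p\alpha_p+p\delta+p\sqrt r)\to0. \tag{2.3}
$$

On $A$, an index $j\in I_0$ with $\pi_j>\alpha_{p_0}$ has $\mu_j-|Z_j|\le S|T_j|\le(1+\delta)z_{p_0}$. So (2.1) also yields

$$
\mathbb P(\mathcal D^c\cap A)\le C\{B_n(K)+p\sqrt r\}, \tag{2.4}
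$$

which tends to zero under (B). Combine (2.2) with (2.3) and with (2.4), and let $K\to\infty$. □

For the corollary and for Section 3 we record the inequality

$$
\Phi(-x-y)\le e^{-x^2/2}\,\Phi(-y),\qquad x,y\ge0. \tag{2.5}
$$

It follows by integrating $\varphi(x+u)\le e^{-x^2/2}\varphi(u)$ over $u\ge y$.

**Corollary 2.4.** *In the model* (1.1)–(1.2), *under* (A3) *and* $(C_q')$, *either rule is consistent if, for all large $n$,*

$$
|\beta_j|\ge4\sigma\sqrt{m_{jj}\log(p/q)}\qquad\text{for every }j\in I_0. \tag{2.6}
$$

**Proof.** Let $\ell=\log(p/q)$. Every $\alpha_k$ is at least $q/p^2\ge e^{-2\ell}$, so (2.5) with $y=0$ gives $z_k\le2\sqrt\ell$. By (2.6), $\mu_j\ge4\sqrt\ell$ on $I_0$. Once $K/\sqrt n\le1/4$, each term of $B_n(K)$ is therefore at most $\Phi(-\tfrac32\sqrt\ell)\le e^{-\ell}=q/p$. Thus $B_n(K)\le q\le p\alpha_p\to0$. □

**Remark 2.5.** Under (A1)–(A3) and $(C_q)$, each of the following implies (2.6) for large $n$.

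- The non-zero coefficients stay bounded away from zero and $m\log(p/q)\to0$. For the usual scaling $m=O(1/n)$, the latter holds whenever $\log(1/q)=o(n)$.
- The non-zero coefficients satisfy $|\beta_j|\ge4\sigma$, and $q\ge c/\sqrt n$ for a constant $c>0$. In this case $m\log(p/q)\le1$ for large $n$. This covers control levels of order $1/p$ or $1/\sqrt n$, the two orders suggested by Bunea et al. (2006).

**Remark 2.6.** Dropping the ordering lemma also removes a difficulty. The normal approximation error in Lemma A.2 of Bunea et al. (2006) is of order $\sqrt r$, although it is carried forward there as $r$. Their ordering lemma adds this error over $p_0(p-p_0)$ pairs of indices, and (A3) does not make that sum small. In (2.3) and (2.4) the error is added at most $p$ times, and $p\sqrt r\to0$ is precisely (A3).

## 3. A study of orthogonal designs

Given positive numbers $v_1,\dots,v_p$, put $d=\lfloor n/p\rfloor$. Let the $j$th column of $X$ equal $(dv_j)^{-1/2}$ in rows $(j-1)d+1,\dots,jd$ and zero elsewhere. This *block design* has

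$$
M=\operatorname{diag}(v_1,\dots,v_p),\qquad r=1/d\le2p/n. \tag{3.1}
$$

We use it with Gaussian errors. Then $\widehat\beta_1,\dots,\widehat\beta_p,S$ are independent, $\widehat\beta_j\sim N(\beta_j,\sigma^2v_j)$, and $(n-p)S^2/\sigma^2\sim\chi^2_{n-p}$. In the two examples $\sigma=1$, and we use $\log\Phi(-x)\sim-x^2/2$ as $x\to\infty$.

**Example 3.1.** Take $p=\lfloor n^{1/4}\rfloor$, $v_j=1/\log n$ and $\beta=(\tfrac12,0,\dots,0)^{\mathrm T}$. By (3.1), conditions (A1)–(A3) hold for large $n$. Let $q$ be any sequence satisfying $(C_q)$, for instance $q=1/p$. Since $T_1/\sqrt{\log n}\to1/2$ in probability,

$$
\pi_1=n^{-1/8+o_P(1)},\qquad\text{whereas}\qquad\alpha_1\le1/p\sim n^{-1/4}.
$$

Hence $\mathbb P(\mathcal D)\to0$. By Theorem 2.3(i), both $\mathbb P(R=p_0)$ and $\mathbb P(\widehat I=I_0)$ tend to zero, for both rules. This contradicts Theorem 2.5 of Bunea et al. (2006).

The step that fails there is their bound (A.2), which is applied with thresholds $\xi$ depending on $n$. With $\xi=1/p$ it would give $\mathbb P(\pi_1\ge1/p)\to0$, and this probability tends to one.

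**Example 3.2.** The printed theorem also fails under the usual scaling. Take $p=2$, $v_1=v_2=1/n$, $\beta=(1,0)^{\mathrm T}$ and $q=e^{-n}$. Again (A1)–(A3) and $(C_q)$ hold for large $n$. Now $\pi_1=\exp\{-n/2+o_P(n)\}$ and $\alpha_1\le e^{-n}$, so $\mathbb P(\widehat I=I_0)\to0$ for both rules.

In fact every violation of (B) produces a counterexample.

**Proposition 3.3.** *Fix one of the two rules and a sequence of models satisfying* (A3) *and* $(C_q')$. *Keep $p$, $q$, $\beta$ and $\sigma$, replace the errors by Gaussian ones, and replace $X$ by the block design with $v_j=m_{jj}$. This preserves whichever of* (A1)–(A3) *and* $(C_q)$ *held before, and it leaves $B_n(K)$ unchanged. In the new models the rule is consistent if and only if* (B) *holds.*

**Proof.** Of the quantities in these conditions, only $r$ changes. The original design has $nr\ge\operatorname{trace}H=p$, so by (3.1) the value of $r$ at most doubles. Sufficiency of (B) now follows from Theorem 2.3.

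For necessity take $\sigma=1$ and fix $K>0$. We may ignore those $n$ for which $p_0=0$, since then $B_n(K)=0$. Put $u=(1+K/\sqrt n)z_{p_0}$. By $(C_q')$ we have $u\ge z_p\ge2$ for large $n$, and then (2.5) gives $\Phi(-u-\mu_j)\le e^{-2}\Phi(-\mu_j)\le\frac12\Phi(u-\mu_j)$. Therefore

$$
\mathbb P\big(|\widehat\beta_j|\le u\sqrt{m_{jj}}\big)=\Phi(u-\mu_j)-\Phi(-u-\mu_j)\ge\tfrac12\Phi(u-\mu_j).
$$

If this event occurs for some $j\in I_0$ and $S>1+K/\sqrt n$, then $|T_j|<z_{p_0}$ and $\mathcal D$ fails. Lemma 2.1, independence and the inequality $1-x\le e^{-x}$ give

$$
\mathbb P(\widehat I\ne I_0)\ge\mathbb P\big(S>1+K/\sqrt n\big)\,\big\{1-e^{-B_n(K)/2}\big\}.
$$

Since $p/n\to0$, the central limit theorem for $\chi^2_{n-p}$ shows that the first factor tends to $\Phi(-\sqrt2K)>0$. Consistency thus forces $B_n(K)\to0$. □

Consequently, suppose that some condition on $n$, $p$, $q$, $\beta$, $\sigma$ and $m_{11},\dots,m_{pp}$ guarantees consistency when added to the hypotheses of Bunea et al. (2006). Under those hypotheses it must imply (B). We do not claim that (B) is necessary for each individual design and error law. There the exact criterion is $\mathbb P(\mathcal D)\to1$, by Theorem 2.3(i).

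## Appendix A.

Both lemmas assume (1.2) with $\sigma=1$.

**Lemma A.1.** $\mathbb E|S-1|\le(\sqrt{\kappa n}+2p)/(n-p)$.

**Proof.** We have $|S-1|\le|S^2-1|$ and

$$
(n-p)(S^2-1)=\sum_{i=1}^n(\varepsilon_i^2-1)-\|H\varepsilon\|^2+p.
$$

The sum has second moment at most $\kappa n$, and $\mathbb E\|H\varepsilon\|^2=\operatorname{trace}H=p$. Take absolute values and expectations. □

The next inequality is weaker than the Berry–Esseen theorem, and so is not new as a statement. It has a direct proof by the replacement method of Lindeberg (1922); see also Trotter (1959). We smooth the indicator as a function of $x^2$, because a unit shift on that scale changes a Gaussian tail by only a constant factor. Smooth radial test functions are a familiar tool in this method; see Kuelbs and Kurtz (1974).

**Lemma A.2.** *There is a constant $C$, depending only on $\kappa$, such that for every unit vector $w\in\mathbb R^n$ and every real $t$,*

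$$
\mathbb P(|w^{\mathrm T}\varepsilon|\ge t)\le C\Big\{\Phi(-t)+\max_k|w_k|\Big\}.
$$

**Proof.** The value of $C$ may change from line to line. Taking $C\ge1/\Phi(-\sqrt2)$, we may assume $t\ge\sqrt2$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1]$ and equals one on $[0,\infty)$, and put $f(x)=\psi(x^2-t^2)$. With the derivatives of $\psi$ evaluated at $x^2-t^2$,

$$
f'=2x\psi',\qquad f''=2\psi'+4x^2\psi'',\qquad f'''=12x\psi''+8x^3\psi'''.
$$

All three are bounded in absolute value by $C(1+|x|)^3$, uniformly in $t$. Hence

$$
\big|f(x+h)-f(x)-hf'(x)-\tfrac12h^2f''(x)\big|\le C(1+|x|)^3|h|^3. \tag{A.1}
$$

For $|h|\le1$ this is Taylor's formula. For $|h|>1$ it follows by bounding the four terms separately, using $0\le f\le1$.

Let $g_1,\dots,g_n$ be independent standard normal variables, independent of $\varepsilon$, and put

$$
W_k=\sum_{i<k}w_i\varepsilon_i+\sum_{i>k}w_ig_i.
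$$

Expanding the fourth power gives $\mathbb EW_k^4\le\max(\kappa,3)$, so $\mathbb E(1+|W_k|)^3\le C$. The variables $\varepsilon_k$ and $g_k$ are independent of $W_k$ and have the same first two moments. When we apply (A.1) at $x=W_k$ with $h=w_k\varepsilon_k$ and with $h=w_kg_k$, the polynomial terms therefore cancel in expectation. Telescoping,

$$
\mathbb Ef(w^{\mathrm T}\varepsilon)-\mathbb Ef(w^{\mathrm T}g)=\sum_{k=1}^n\mathbb E\big\{f(W_k+w_k\varepsilon_k)-f(W_k+w_kg_k)\big\}\le C\sum_{k=1}^n|w_k|^3\le C\max_k|w_k|.
$$

The definition of $f$ gives $\mathbb P(|w^{\mathrm T}\varepsilon|\ge t)\le\mathbb Ef(w^{\mathrm T}\varepsilon)$. Finally, $(w^{\mathrm T}g)^2$ has density $\rho(s)=(2\pi s)^{-1/2}e^{-s/2}$, and $\rho(s-1)\le\sqrt{2e}\,\rho(s)$ for $s\ge2$. Thus

$$
\mathbb Ef(w^{\mathrm T}g)\le\int_{t^2}^\infty\rho(s-1)\,ds\le2\sqrt{2e}\,\Phi(-t).\qquad\square
$$
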